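# A Short Proof that ELI Queries Have Polynomial Frontiers under DL-Lite Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Funk, Jung, and Lutz that a frontier of a minimal $\mathcal{ELI}$ query (ELIQ) under a DL-Lite$^{\mathcal H}$ ontology can be computed in polynomial time. The frontier is defined by one recursion on concepts, and it is verified by one induction and one explicit countermodel. The argument extends to their restricted dialect with functional roles. For that dialect they state the result without assuming minimality, and we show that the assumption is needed unless P = NP. We also derive their theorem that, in both dialects, ELIQs are polynomial time learnable from membership queries.

## 1 Introduction

In ontology-mediated querying, a *frontier* of a query is a set of strictly weaker queries such that every strictly weaker query follows from one of them. Small frontiers allow a learner to approach an unknown target query by trying a few generalizations at a time. Funk, Jung, and Lutz [8] showed that ELIQs have frontiers of polynomial size under ontologies in DL-Lite$^{\mathcal H}$ and in DL-Lite$^{\mathcal F-}$, and they obtained a learning algorithm from this.

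The purpose of this paper is to simplify their proof. Their construction first weakens the query and then compensates for having weakened it too much. Completeness is shown by assembling a homomorphism in three stages (four with functional roles). Strictness is shown by a case analysis of homomorphisms into the universal models of the constructed queries.

We avoid compensation altogether. For each element $w$ at or next to a variable in the universal model of $q$, a small concept $[w]$ entails everything that is true at $w$. A variable is therefore described completely by its concept names and one conjunct $\exists S.[w]$ for each $S$-neighbor $w$, *including its parent and its anonymous neighbors*. We weaken this description instead of $q$. Completeness can then be checked conjunct by conjunct. For strictness, we replace each $[w]$ by a copy of the universal model and obtain a countermodel directly.

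Section 3 proves the main frontier theorem [8, Theorem 1] at full strength. Section 4 treats functional roles. Here our statement differs from [8, Theorem 4]: we obtain polynomial size for all satisfiable queries, but polynomial time only for minimal ones. We show that the statement without minimality implies P = NP. Section 5 proves the learning theorem [8, Theorem 6] at full strength. No result of [8] is assumed. Routine verifications and the hardness reduction are in the appendix.

**Related Work.** The closest work is [8], along with its precursor [7] and the thesis [5]. Without ontologies, polynomial frontiers are due to ten Cate and Dalmau [4]; see [2] for $\mathcal{EL}$. The two-pass construction is still the one presented in [6]. Our two weakening operations, and the use of attached copies of $q$, come from [4, 8]. Our countermodel assigns to certain elements a part of $q$ that they must fail. This idea appears in [4, Proposition 3.9], which builds on [10]. Our contribution is the one-pass formulation and its verification.

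Section 4 allows role inclusions together with functionality, under the restriction known from [11]. We claim no novelty for this combination: it is proposed in [8] and, as we recall, a version of it is treated in [5]. The hardness proof adapts a reduction from [9], and the learning algorithm is that of [8].

## 2 Preliminaries

**Ontologies.** A *role* is a role name $r$ or an inverse $r^-$. We identify the atoms $R^-(d,e)$ and $R(e,d)$, and call $e$ an *$R$-neighbor* of $d$ if $R(d,e)$ holds. $\mathcal{ELI}$ concepts are built from $\top$ and concept names using $\sqcap$ and $\exists R.C$. The *basic* concepts are $\top$, the concept names, and the concepts $\exists R=\exists R.\top$.

An ontology $\mathcal O$ is a finite set of

- concept inclusions (CIs) $B\sqsubseteq C$, with $B$ basic and $C$ an $\mathcal{ELI}$ concept;
- role inclusions (RIs) $R\sqsubseteq S$;
- disjointness constraints between two basic concepts or two roles;
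- assertions $\mathsf{func}(R)$, in which case we call $R$ *functional*.

The semantics is the usual one. We always require that $R^-$ is not functional if $\exists R.D$ occurs in the right-hand side of a CI, and that neither $S$ nor $S^-$ is functional if $S$ is the right-hand side of an RI. We call this dialect DL-Lite$^{\mathcal{HF}-}$. Its fragment without functionality is DL-Lite$^{\mathcal H}$, and its fragment without RIs is DL-Lite$^{\mathcal F-}$.

Let $\le$ be the least preorder on roles with $R\le S$ and $R^-\le S^-$ for every RI $R\sqsubseteq S$. An ontology is in *normal form* if each CI has the form $B\sqsubseteq A$ or $A\sqsubseteq\exists R.A'$, where $A,A'$ are concept names or $\top$.

**Queries.** A conjunctive query (CQ) is a finite set of concept and role atoms with one answer variable $x_0$. An *ELIQ* is a CQ that forms a tree without loops or parallel atoms. We root it at $x_0$ and identify it with an $\mathcal{ELI}$ concept. The subtree of $q$ rooted at $y$ is denoted $q_y$.

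We write $p\subseteq_{\mathcal O}p'$, and say that $p$ *entails* $p'$, if in every model of $\mathcal O$ each answer to $p$ is an answer to $p'$. Mutual entailment is written $\equiv_{\mathcal O}$. For a set $Z$ of variables with $x_0\notin Z$, the query $p-Z$ results from deleting $Z$ and all atoms that meet $Z$. A CQ $p$ is

- *satisfiable* if it has an answer in some model of $\mathcal O$;
- *$\mathcal O$-minimal* if $p-\{z\}\not\subseteq_{\mathcal O}p$ for all variables $z\ne x_0$;
- *folded* if no variable has two $R$-neighbors for a functional role $R$.

Merging such neighbors folds a CQ in polynomial time, preserves equivalence, and takes ELIQs to ELIQs. In [8], being folded is part of being satisfiable, because of the unique name assumption.

**Universal models.** Let $\mathcal O$ be in normal form and let $p$ be folded and satisfiable. The *chase* starts from $p$ and applies the following rules fairly at all elements $d$.

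1. If $B\sqsubseteq A\in\mathcal O$ and $d$ satisfies $B$, add $A(d)$.
2. If $R(d,e)$ holds and $R\le S$, add $S(d,e)$.
3. If $A\sqsubseteq\exists R.A'\in\mathcal O$ and $d$ satisfies $A$, do the following once. If $R$ is functional and $d$ has an $R$-neighbor $e$, add $A'(e)$; we say that $d$ *passes* $A'$ to $e$. Otherwise add $R(d,e)$ and $A'(e)$ for a fresh *anonymous child* $e$.

The limit $\mathcal U_p$ consists of the variables of $p$ with trees attached to them. We first exhaust the rules at the variables and call this stage $p^+$. The query $p$ is *saturated* if it contains all concept atoms of $\mathcal U_p$ on its variables.

If $p$ is an ELIQ and $w$ is an element of $p^+$, let $[w]$ be the ELIQ obtained from $p^+$ by omitting the atoms added by Rule 2 and making $w$ the answer variable. The following standard facts are verified in the appendix.

**Lemma 1.**

- **(U1)** *$\mathcal U_p$ is a model of $\mathcal O$, and every homomorphism from a stage of the chase to a model of $\mathcal O$ extends to $\mathcal U_p$. Hence $p\subseteq_{\mathcal O}p'$ iff $p'$ maps homomorphically to $\mathcal U_p$ with $x_0$ fixed.*
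- **(U2)** *If $e$ is an anonymous child of $d$ and $S(d,e)\in\mathcal U_p$, then $S^-$ is not functional. All atoms of $\mathcal U_p$ that contain a variable are in $p^+$, which is computable in polynomial time. Hence one can decide in polynomial time whether a satisfiable ELIQ entails a basic concept.*
- **(U3)** *If $p$ is saturated, then so is $p-Z$, and $\mathcal U_{p-Z}$ contains all of $\mathcal U_p$ outside $Z$ and the trees attached to $Z$. Hence $p-Z$ entails every connected CQ that maps to $\mathcal U_p$ with $x_0$ fixed and with image disjoint from $Z$.*
- **(U4)** *For every $\mathcal{ELI}$ concept $D$, we have $w\in D^{\mathcal U_p}$ iff $[w]\subseteq_{\mathcal O}D$.*

## 3 Frontiers in DL-Lite$^{\mathcal H}$

**Definition 1.** A set $\mathcal F$ of ELIQs is a *frontier* of an ELIQ $q$ w.r.t. $\mathcal O$ if

1. $q$ entails every member of $\mathcal F$;
2. no member of $\mathcal F$ entails $q$;
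3. every ELIQ $D$ with $q\subseteq_{\mathcal O}D\not\subseteq_{\mathcal O}q$ is entailed by a member of $\mathcal F$.

**Theorem 1.** *Given a DL-Lite$^{\mathcal H}$ ontology $\mathcal O$ and a satisfiable, $\mathcal O$-minimal ELIQ $q$, one can compute a frontier of $q$ w.r.t. $\mathcal O$ in time polynomial in the sizes of $q$ and $\mathcal O$.*

We begin with the usual reduction to normal form.

**Lemma 2.** *From any ontology $\mathcal O$ one can compute in polynomial time an ontology $\mathcal O'$ in normal form and in the same dialect, and a substitution $\sigma$ of concepts for its fresh concept names, with the following properties. For all CQs $p$ and all ELIQs $D$ without fresh names:*

- *(a) $p\subseteq_{\mathcal O'}D$ iff $p\sigma\subseteq_{\mathcal O}D$;*
- *(b) $D\subseteq_{\mathcal O'}p$ implies $D\subseteq_{\mathcal O}p\sigma$;*
- *(c) $p$ is satisfiable w.r.t. $\mathcal O'$ iff $p\sigma$ is satisfiable w.r.t. $\mathcal O$.*

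So $q$ remains minimal and satisfiable w.r.t. $\mathcal O'$. A consequence of $q$ w.r.t. $\mathcal O$ contains no fresh names, since these may be interpreted as empty. Thus $\sigma$ turns a frontier w.r.t. $\mathcal O'$ into one w.r.t. $\mathcal O$, and we assume from now on that $\mathcal O$ is in normal form.

Minimality is used only in the next lemma. Let $y$ be a child of $x$ in $q$, with $T(x,y)\in q$. A *rival* of $y$ is a $T$-neighbor $v\neq y$ of $x$ in $\mathcal U_q$ that satisfies $q_y$.

**Lemma 3.** *From $q$ one can compute in polynomial time an equivalent saturated ELIQ in which no variable has a rival.*

*Proof.* We first claim that if $y$ has a rival $v$ in a saturated ELIQ $p$, then deleting $p_y$ preserves equivalence. Map $p_y$ to $\mathcal U_p$ with $y\mapsto v$, and fix all other variables. This is a homomorphism from $p$ to $\mathcal U_p$. Let $z$ be a variable of $p_y$ at maximum distance $k$ from $y$. As $\mathcal U_p$ is a tree, $z$ has distance $k+2$ from $v$, so it is not in the image. By (U3), $p-\{z\}$ is saturated and equivalent to $p$, and $v$ is still a rival of $y$ unless $z=y$. Repeating this step proves the claim.

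Now saturate $q$, and delete leaves that have a rival, one at a time, while there are any. Testing a leaf only involves concept names at neighbors of its parent, so it takes polynomial time by (U2) and (U4). The result $q'$ is saturated and equivalent to $q$.

Suppose that some $y$ has a rival in $q'$. Then $y$ has a child $z$ in $q'$, and

$$\text{every concept atom of }\mathcal U_q\text{ on a variable outside }q_y\text{ is in }\mathcal U_{q-\{z\}}.\tag{1}$$

Indeed, without functional roles the concept names derived at a variable depend only on the atoms that contain it, and no variable outside $q_y$ is adjacent to $z$. So $q-\{z\}$ entails the query obtained from $q'$ by deleting $q'_y$. By the claim, that query is equivalent to $q$, contradicting minimality. ∎

We replace $q$ by the query from Lemma 3 and write $\mathcal U$ for $\mathcal U_q$.

**The construction.** For a variable $x$, let $\mathsf{tp}(x)$ be the set of basic concepts true at $x$ in $\mathcal U$. For $N\subseteq\mathsf{tp}(x)$, let $E(x,N)$ be the conjunction of

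- all concept names in $\mathsf{tp}(x)\setminus N$, and
- all $\exists S.[w]$ with $S(x,w)\in\mathcal U$ and $\exists S\notin N$.

The *context* of a variable records what its parent provides. Set $c_{x_0}=\top$. For a child $y$ of $x$ with $T(x,y)\in q$, set $c_y=\exists T^-.\bigsqcap\mathsf{tp}(x)$.

Working from the leaves upwards, let $\mathcal F(x)$ consist of the following concepts.

**(A)** *Give up a basic concept.* For each $\beta\in\mathsf{tp}(x)$ with $c_x\not\subseteq_{\mathcal O}\beta$, take $E(x,N_\beta)$, where $N_\beta=\{B\in\mathsf{tp}(x)\mid B\subseteq_{\mathcal O}\beta\}$.

**(B)** *Weaken a child.* For each child $y$ with $T(x,y)\in q$, take $E(x,\emptyset)$, delete the conjuncts $\exists S.[y]$ with $S\le T$, and add the conjuncts $\exists T.F'$ for all $F'\in\mathcal F(y)$.

**Example 1** (compare [8, Example 2]). Let $\mathcal O=\{r\sqsubseteq s\}$ and $q=\{r(x_0,y),A(y)\}$. Then $[x_0]=\exists r.A$ and $[y]=A\sqcap\exists r^-$. The only member of $\mathcal F(y)$ is $F'=\exists r^-.[x_0]\sqcap\exists s^-.[x_0]$. At the root, (B) gives $\exists s.[y]\sqcap\exists r.F'$. Operation (A) gives $\exists s.[y]$ and $\top$, which are redundant but harmless.

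**Lemma 4.** *$\mathcal F(x_0)$ is a frontier of $q$ w.r.t. $\mathcal O$.*

*Proof.* Let $Q_x$ be the conjunction of $\mathsf{tp}(x)$ and of all $\exists T.Q_y$, where $y$ is a child of $x$ and $T(x,y)\in q$. Then $Q_x$ entails $q_x$, and $Q_{x_0}\equiv_{\mathcal O}q$.

*Condition 3.* This is the case $x=x_0$ of the following claim, which we prove from the leaves upwards.

> *Claim.* If $x\in D^{\mathcal U}$ and $D\sqcap c_x\not\subseteq_{\mathcal O}Q_x$, then some member of $\mathcal F(x)$ entails $D$.

For each conjunct $\exists S.D'$ of $D$, fix a *witness* $w\in D'^{\,\mathcal U}$ with $S(x,w)\in\mathcal U$. By (U4):

> $(\ast)$ If $D$ entails no member of $N$, then each conjunct of $D$ is entailed by a conjunct of $E(x,N)$: a concept name by itself, and $\exists S.D'$ with witness $w$ by $\exists S.[w]$.

If $D\sqcap c_x$ fails to entail some $\beta\in\mathsf{tp}(x)$, then (A) applies to $\beta$, and $E(x,N_\beta)$ entails $D$ by $(\ast)$.

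Otherwise, $D\sqcap c_x$ entails all of $\mathsf{tp}(x)$ but fails to entail some conjunct $\exists T.Q_y$ of $Q_x$. Apply (B) to $y$. By $(\ast)$, we need only consider conjuncts $\exists S.D'$ of $D$ with witness $y$ and $S\le T$. For such a conjunct, $D\sqcap c_x$ entails $\exists T.(D'\sqcap c_y)$, and therefore $D'\sqcap c_y\not\subseteq_{\mathcal O}Q_y$. By induction, some $F'\in\mathcal F(y)$ entails $D'$. Since $S(x,y)\in\mathcal U$, we have $T\le S$. Hence the added conjunct $\exists T.F'$ entails $\exists S.D'$.

*Conditions 1 and 2.* View $F\in\mathcal F(x_0)$ as a tree. Replace each $[w]$ used in its construction by a fresh copy of $\mathcal U$, attached at the copy of $w$, and close under the RIs. The root of the resulting interpretation $\mathcal I$ satisfies $F$.

Call the elements outside the copies *inner*. Each inner element $d$ is the root of a member of some $\mathcal F(x)$, built from some $E(x,N)$. Set $\pi(d)=x$ and $N_d=N$. On the copies, let $\pi$ send each element to its original. Then $\pi\colon\mathcal I\to\mathcal U$ is a homomorphism. So $x_0\in F^{\mathcal U}$, which is Condition 1.

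We check that $\mathcal I$ is a model of $\mathcal O$. The RIs hold by construction, and the disjointness constraints hold because of $\pi$. An element of a copy satisfies the same basic concepts as its original, so the CIs hold there.

Now let $d$ be inner with $\pi(d)=x$. The set $\mathsf{tp}(x)\setminus N_d$ contains every basic concept entailed by one of its members or by $c_x$. Every basic concept true at $d$ arises in this way, with $c_x$ accounting for the edge to the parent. Hence

$$d\text{ satisfies all concept names in }\mathsf{tp}(\pi(d))\setminus N_d\text{ and no basic concept outside this set.}\tag{2}$$

This settles the CIs $B\sqsubseteq A$. If $d$ satisfies the left-hand side of $A\sqsubseteq\exists S.A'$, then $\exists S\notin N_d$, and the chase gave $x$ an *anonymous* $S$-neighbor $w$ that satisfies $A'$. So $\exists S.[w]$ is a conjunct of $E(x,N_d)$, and (B) does not delete it. Thus $\mathcal I$ is a model.

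Finally we show, from the leaves upwards, that the root $d$ of a member of $\mathcal F(x)$ does not satisfy $Q_x$ in $\mathcal I$. For $x=x_0$, this gives Condition 2.

In case (A), $d$ fails $\beta$ by (2). In case (B), suppose that a $T$-neighbor $e$ of $d$ satisfies $Q_y$. Then $\pi(e)$ is a $T$-neighbor of $x$ that satisfies $q_y$. As $y$ has no rival, $\pi(e)=y$. After the deletions in (B), the only $T$-neighbors of $d$ with image $y$ are the roots of the members of $\mathcal F(y)$. These fail $Q_y$ by induction, a contradiction. ∎

**Lemma 5.** *$\mathcal F(x_0)$ can be computed in polynomial time.*

*Proof.* By (U2), the required entailment tests and each $E(x,N)$ take polynomial time. Let $m$ bound the size of the concepts $E(x,N)$, let $b$ bound $|\mathsf{tp}(x)|$, and let $q$ have $n$ variables. Then $|\mathcal F(x)|\le bn$. Each member of $\mathcal F(y)$ is used exactly once at the parent of $y$. So the total size is $O(m\sum_x|\mathcal F(x)|)=O(mbn^2)$. ∎

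This proves Theorem 1.

## 4 Frontiers with Functional Roles

Theorem 4 of [8] asserts polynomial time computability in DL-Lite$^{\mathcal F-}$ without assuming minimality. Its proof minimizes the query by appeal to [3]. That tractability result, however, concerns DL-Lite without qualified existential restrictions, and these make a difference.

**Theorem 2.** *Unless P = NP, frontiers of arbitrary satisfiable ELIQs cannot be computed in polynomial time, even w.r.t. ontologies that consist of CIs only.*

With the minimality hypothesis of Theorem 1, the result does hold.

**Theorem 3.** *Given a DL-Lite$^{\mathcal{HF}-}$ ontology $\mathcal O$ and a folded, satisfiable, $\mathcal O$-minimal ELIQ $q$, one can compute a frontier of $q$ w.r.t. $\mathcal O$ in polynomial time.*

Folding and minimizing never enlarge a query, so every satisfiable ELIQ has a frontier of polynomial size.

To prove Theorem 3, we go through the changes to Section 3. We repeatedly use that if $S$ or $S^-$ is functional, then $R\le S$ implies $R=S$.

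**Rivals.** In Lemma 3, only (1) needs a further argument, since $y$ may now pass concept names to its parent $x$. This is the only way in which $z$ can affect variables outside $q_y$, and it requires $T^-$ to be functional, where $T(x,y)\in q$.

In that case the rival $v$ is a variable, by (U2). The role $T$ is not functional, because $x$ has two $T$-neighbors. So $x$ passes nothing to $v$, and the concept names derived at $v$ do not depend on $z$. They include all concept names at $y$, as $q'$ is saturated. Hence whatever $y$ passes to $x$ in $\mathcal U_q$ is passed to $x$ by $v$ in $\mathcal U_{q-\{z\}}$. This proves (1).

**The construction.** If $S^-$ is functional, then $\exists S.[w]$ would restore everything that we have removed. Along such edges we therefore continue the description instead of using $[w]$.

Call $S$ *blocked after* $R$ if $S=R^-$ and $S$ is functional. For a variable $v$, let $E_R(v,N)$ be the conjunction of

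- all concept names in $\mathsf{tp}(v)\setminus N$, and
- all $\exists S.G_{S,w}$ with $S(v,w)\in\mathcal U$, $\exists S\notin N$, and $S$ not blocked after $R$.

Here $G_{S,w}=[w]$ if $S^-$ is not functional. Otherwise $w$ is a variable by (U2), and

$$G_{S,w}=E_S(w,N'),\qquad N'=\{B\in\mathsf{tp}(w)\mid\exists S.B\text{ entails a member of }N\}.$$

In (A) and (B), use $E_R(x,\cdot)$, where $R$ is the role that leads from the parent of $x$ to $x$. Nothing is blocked at $x_0$. Operation (B) now deletes the conjuncts $\exists S.G_{S,y}$ with $S\le T$. If $T$ is functional, (B) yields a separate concept for each $F'\in\mathcal F(y)$, in which only $\exists T.F'$ is added.

**Example 2.** Let $\mathcal O=\{A\sqsubseteq\exists r.B,\ \mathsf{func}(r)\}$ and $q=B\sqcap\exists r^-.(A\sqcap C)$. Giving up $B$ leads to $N'=\{A\}$ and yields $\exists r^-.C$. Deleting $B$ alone, as the rule for dropping concept atoms in [8] would do, leaves a query equivalent to $q$.

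**Lemma 6.** *The modified set $\mathcal F(x_0)$ is a frontier of $q$ w.r.t. $\mathcal O$ and can be computed in polynomial time.*

*Proof. Time.* Recursive calls follow atoms of $q$, and blocking prevents a call from going straight back. As $q$ is a tree, computing $E_R(x,N)$ visits each variable at most once. Moreover, $|\mathcal F(x)|\le b+\sum_y\max(1,|\mathcal F(y)|)$, where $y$ ranges over the children of $x$. By induction this is at most $b$ times the number of variables of $q_x$. The proof of Lemma 5 now applies.

*Condition 3.* Call $D$ *$R$-admissible* if it is folded and has no conjunct $\exists S.D'$ with $S$ blocked after $R$. In each conjunct $\exists S.D'$ of a folded concept, $D'$ is $S$-admissible. We prove $(\ast)$ and the Claim for $R$-admissible $D$. This suffices, since at the root we may fold $D$.

Statement $(\ast)$ holds with $G_{S,w}$ in place of $[w]$, by induction on $D$. Indeed, if $D$ entails no member of $N$, then $D'$ entails no member of $N'$.

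In the second case of the Claim, $D'$ is $T$-admissible, because $S=T$ whenever $T^-$ is functional. So the induction hypothesis applies. If $T$ is functional, there is at most one conjunct $\exists S.D'$ to consider, and we choose the concept built from its $F'$. If there is none, we apply the same reasoning to $\exists T.\top\in\mathsf{tp}(x)$, which $D\sqcap c_x$ entails, to obtain some $F'\in\mathcal F(y)$.

*Conditions 1 and 2.* Define $\mathcal I$ and $\pi$ as before. The root $d$ of a recursive call $E_S(w,N')$ is now also inner, with $\pi(d)=w$ and $N_d=N'$. The set $\mathsf{tp}(w)\setminus N'$ is again closed under entailment of basic concepts. It contains $\exists S^-$, because $\exists S.\exists S^-$ is equivalent to $\exists S$, which entails no member of $N$. So (2) holds at all inner elements.

The functionality assertions hold in $\mathcal I$. For functional $S$, an inner element has at most one child that is an $S$-neighbor, and blocking ensures that it has none if its parent is one. A copy of $\mathcal U$ is entered only along a role whose inverse is not functional.

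Among the CIs, the only new case is $A\sqsubseteq\exists S.A'$ with $S$ functional, at an inner element $d$ that satisfies $A$. Then $\exists S\notin N_d$, and $S^-$ is not functional. The unique $S$-neighbor $w$ of $\pi(d)$ satisfies $A'$. If the conjunct $\exists S.[w]$ is present at $d$, we are done. Otherwise $d$ has an inner $S$-neighbor $e$ with $\pi(e)=w$, and by (2) it suffices to show $A'\notin N_e$. There are two cases.

- *The conjunct was replaced in (B).* Then $e$ is the root of a member of $\mathcal F(w)$. The context $c_w$ entails $A'$, so $A'\notin N_e$.
- *The role $S$ is blocked.* Then $e$ is the parent of $d$. If $A'\in N_e$, then $N_e\ne\emptyset$, so $d$ comes from a recursive call. Since $\exists S^-.A$ entails $A'$, this gives $A\in N_d$, contradicting (2).

So $\mathcal I$ is a model of $\mathcal O$. The final induction in the proof of Lemma 4 is unchanged. ∎

## 5 Learning ELIQs under Ontologies

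We work in Angluin's model [1]. The learner knows $\mathcal O$ and must find an ELIQ equivalent to a hidden satisfiable ELIQ $q_T$ over the signature of $\mathcal O$. A *membership query* asks whether an individual of a given ABox is a certain answer to $q_T$. A *seed* is a satisfiable CQ that entails $q_T$.

**Theorem 4.** *Under DL-Lite$^{\mathcal{HF}-}$ ontologies, a learner who is given a seed can identify $q_T$ using only membership queries, in time polynomial in the sizes of $\mathcal O$, $q_T$, and the seed. If $\mathcal O$ has no concept disjointness constraints, no seed needs to be given.*

For the second statement, the appendix constructs a seed. We now prove the first.

By (U1) and Lemma 2, a membership query on a folded satisfiable CQ $p$, read as an ABox, decides whether $p$ entails $q_T$. We may assume normal form: the learner works with $\mathcal O'$, and applies $\sigma$ and folds before each membership query and before giving its output.

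Call a seed *tight* if it is folded, saturated, and connected, and ceases to entail $q_T$ when any role atom is deleted. From a seed $p$ we obtain in polynomial time a tight seed $\mathsf{tighten}(p)$ entailed by $p$. To do so, fold and saturate $p$, delete role atoms as long as $q_T$ remains entailed, and keep the component of $x_0$.

**Lemma 7.** *A tight seed $p$ is $\mathcal O$-minimal. If $p'$ is a connected seed, then the image of every homomorphism $p'\to\mathcal U_p$ that fixes $x_0$ contains all variables of $p$. In particular, $p$ has at most as many variables as $q_T$.*

*Proof.* If either of the first two statements fails, then $p-\{z\}$ entails $q_T$ for some $z$, using (U3) for the second. A role atom containing $z$ could then be deleted. For the last statement, take $p'=q_T$. ∎

The learner tightens the given seed and proceeds in two phases.

**Removing cycles.** While the current seed $p$ is not an ELIQ, choose an atom $r(x,y)$ on a cycle, counting loops and parallel atoms as cycles. Let $\tilde p$ consist of $p$ and a primed copy of $p$, with $r(x,y),r(x',y')$ replaced by $r(x,y'),r(x',y)$.

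This double cover of $p$ is folded, satisfiable, and saturated. Performing each chase step on both copies shows that $\mathcal U_{\tilde p}$ is a double cover of $\mathcal U_p$. Homomorphisms from trees lift to covers, so $\tilde p$ entails $q_T$. Replace $p$ by $p'=\mathsf{tighten}(\tilde p)$.

By Lemma 7, the projection $p'\to p$ is onto the variables. Suppose it is injective. Going once around the cycle leads from one copy to the other, so some atom of the cycle has no preimage in $p'$. That atom could be deleted from $p$, contradicting tightness. Thus each round increases the number of variables, and Lemma 7 bounds the number of rounds.

**Generalizing.** Compute a frontier of the tight ELIQ $p$ by Theorem 3. If no member entails $q_T$, then $p\equiv_{\mathcal O}q_T$ by Condition 3, and the learner stops. Otherwise replace $p$ by $p'=\mathsf{tighten}(F)$ for a member $F$ that entails $q_T$, and repeat.

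We have $p\subseteq_{\mathcal O}p'\not\subseteq_{\mathcal O}p$, so there is a homomorphism $g\colon\mathcal U_{p'}\to\mathcal U_p$ fixing $x_0$. By Lemma 7, either $p'$ has more variables than $p$, or $g$ restricts to a bijection between their variables. In the latter case $\mathcal U_{p'}$ has fewer atoms on its variables than $\mathcal U_p$, since otherwise the inverse bijection would show $p'\subseteq_{\mathcal O}p$. Both quantities are polynomially bounded, and hence so is the number of rounds. This proves Theorem 4.

## 6 Outlook

The main property of DL-Lite behind the proof is that every CI has a single basic concept as its premise. This is why there is just one largest way to give up a basic concept. With conjunctions as premises, frontiers can be exponentially large [8, Theorem 2]. It would be interesting to know whether the construction extends to Horn ontologies in which there are only polynomially many maximal ways to do so.

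## A Proofs for Sections 2 and 3

*Proof of Lemma 1.* (U1) The CIs and RIs hold by fairness. Every stage is folded: Rule 2 adds no atom whose role or inverse role is functional, and Rule 3 creates a neighbor along a functional role only if there was none. A homomorphism into a model is preserved by Rules 1 and 2, and by passing because the model respects functionality. It extends to a fresh child by choosing a witness. As $p$ is satisfiable, $\mathcal U_p$ thus maps to some model, and so satisfies the disjointness constraints.

(U2) If $e$ was created by $A\sqsubseteq\exists R.A'$, then $R\le S$. The two restrictions on ontologies imply that $S^-$ is not functional. Hence no anonymous element passes a concept name to its parent, and no step after $p^+$ adds an atom containing a variable. Each variable receives at most one child per CI, which gives the time bound.

(U3) A remaining variable has the same concept names in $\mathcal U_p$ and $\mathcal U_{p-Z}$. They are all in $p-Z$ by saturation, and no others arise because $\mathcal U_{p-Z}$ maps to $\mathcal U_p$. The role atoms between remaining variables also agree.

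The subtree at an anonymous child is determined by the concept names of its parent and the CI, or functional role, that created it. Deleting $Z$ only removes neighbors, so every such subtree at a remaining variable is created again. For the last assertion, a connected image that contains $x_0$ and avoids $Z$ also avoids the trees attached to $Z$.

(U4) The element $w$ satisfies $[w]$ in the model $\mathcal U_p$. Conversely, a homomorphism from $[w]$ to a model is one from $p^+$, and extends to $\mathcal U_p$ by (U1). ∎

*Proof of Lemma 2.* Take a fresh name $X_C$ for each compound subconcept $C$ of a right-hand side, and put $X_C=C$ if $C$ is a concept name or $\top$. Replace each CI $B\sqsubseteq C$ by $B\sqsubseteq X_C$. For the respective subconcepts, add $X_{C\sqcap D}\sqsubseteq X_C$, $X_{C\sqcap D}\sqsubseteq X_D$, and $X_{\exists R.C}\sqsubseteq\exists R.X_C$. Let $\sigma$ replace $X_C$ by $C$.

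Every model of $\mathcal O'$ satisfies $\mathcal O$ and all $X_C\sqsubseteq C$, so in it every answer to $p$ is an answer to $p\sigma$. Every model of $\mathcal O$ becomes a model of $\mathcal O'$ when $X_C$ is interpreted as $C$, and then $p$ and $p\sigma$ have the same answers. Statements (a)–(c) follow. ∎

## B Proofs for Sections 4 and 5

*Proof of Theorem 2.* Let $\varphi$ be a CNF formula with $n$ variables and $k$ clauses. Write $L_0^0=L_0^1=L$. For $1\le i\le n$ and $a,b\in\{0,1\}$, let $\mathcal O$ contain

- $L_{i-1}^a\sqsubseteq\exists r.L_i^b$, and
- $L_i^b\sqsubseteq(\exists r^-)^i.C_j$ whenever giving the $i$-th variable the value $b$ satisfies the $j$-th clause.

Exponents denote nesting. Put $D=(\exists r)^n.\bigsqcap_{j\le k}(\exists r^-)^n.C_j$.

The universal model of $L$ is the binary tree of partial assignments. Each node at depth $i$ has side paths of $i$ steps along $r^-$, which end in the names $C_j$ of the clauses satisfied by its literal. A walk of $n$ steps along $r$ from the root ends at a full assignment. From there, $n$ steps along $r^-$ can reach $C_j$ iff some literal of that assignment satisfies clause $j$. So $L\subseteq_{\mathcal O}D$ iff $\varphi$ is satisfiable.

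Let $\mathcal F$ be a frontier of $q=L\sqcap D$. If $\varphi$ is satisfiable, then $L\equiv_{\mathcal O}q$, and no member of $\mathcal F$ entails $L$, by Condition 2. Otherwise some member does, by Condition 3. As $L$ occurs on no right-hand side, an ELIQ entails $L$ iff it contains $L(x_0)$. So satisfiability of $\varphi$ can be read off $\mathcal F$. ∎

*The seed for Theorem 4.* Suppose that $\mathcal O$ has no concept disjointness constraints. Consider sets $\Sigma$ of symbols of $\mathcal O$ such that

- if the left-hand side of a CI or RI uses only symbols from $\Sigma$, then so does its right-hand side;
- no role $R$ over $\Sigma$ has $R\le R_1$ and $R\le R_2$ with $R_1,R_2$ declared disjoint.

The symbols that are nonempty in any given model form such a set. Start from all symbols of $\mathcal O$ and repeatedly delete the symbol of an offending left-hand side or role. This yields the largest such set $\Sigma$ in polynomial time, and it contains all symbols of the satisfiable query $q_T$.

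Let $r_1,\dots,r_m$ be the role names in $\Sigma$. Let $p$ have variables $x_j$ for $j\in\mathbb Z_{2m+1}$, all atoms $A(x_j)$ with $A\in\Sigma$, and all atoms $r_i(x_j,x_{j+i})$. Each variable has exactly one $R$-neighbor for each role $R$ over $\Sigma$. So every $\mathcal{ELI}$ concept over $\Sigma$ holds at every variable, and $p$ entails $q_T$. As $p$ has no loops or parallel atoms, the two conditions on $\Sigma$ make its closure under the RIs a model of $\mathcal O$. Hence $p$ is a seed. ∎
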